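# Limits of Evasion in Active Hypothesis Testing and Noisy Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the evasive active hypothesis testing model of Chang and Bloch, each public sensing action produces one observation for a decision maker and a conditionally independent one for an eavesdropper. We ask how much any test can hide. If the eavesdropper's kernels carry at least $K$ times the information of the decision maker's under every prior, she learns at least a fraction $K/(1+K)$ of what he learns. This cannot be improved in noisy search, where an action is an arbitrary map from hypotheses to channel inputs. For Gaussian search without a power constraint, in which her signal-to-noise ratio is $K$ times his, the least fraction of the hypothesis that leaks at $R$ nats per action is asymptotically $\frac{1}{2R}\log\frac{1+Ke^{2R}}{1+K}$. For finite alphabets, we give a single-letter condition under which an eavesdropper who knows the model and the test is at least as accurate as the decision maker under every hypothesis. In noisy search this condition is exact: when it fails, his error probability and her success probability can both vanish as the number of hypotheses grows.**

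***Index Terms*—Active hypothesis testing, eavesdropper, information leakage, noisy search.**

## INTRODUCTION

AN ADAPTIVE sensing system has one advantage over anyone who watches it: its actions respond to its own noise. It repeats the measurements that were unclear to it and stops when it is satisfied, whether or not the observer is. This advantage is present even when the observer has the better sensor.

Chang and Bloch [1] introduced *evasive active hypothesis testing* to study this situation within controlled sensing [2], [3]. For a fixed number of hypotheses, they bounded the best ratio between the error exponents of the eavesdropper and the decision maker. They fixed the stopping rule and assumed that the eavesdropper draws no inference from the actions. They attributed evasion to the difference between the two parties' observations, together with the decision maker's control of the feedback.

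Our objective is to determine how far these two resources can be pushed, for arbitrary tests and any number of hypotheses. We prove two lower bounds that hold throughout the model of [1]. The first limits the information that can be hidden. With identical memoryless kernels, for example, the eavesdropper learns at least half of what the decision maker learns. The second identifies kernels for which an informed eavesdropper cannot be evaded at all. We then show that both bounds are sharp in noisy search. The first gives the exact tradeoff between speed and leakage for Gaussian channels without a power constraint. The second gives the exact threshold for evasion over finite channels.

Three lines of work are close to ours. The first continues [1]. It includes covert testing [4], numerically optimized evasive policies [5], and an achievable region for secure sensing and communication with a fixed number of states [6]. The second is private sequential search [7], [8], recently extended to noisy answers [9]. There the adversary sees the queries but receives no answers of her own. The third concerns secrecy by public discussion, through key agreement [10], [11] or secure source coding and omniscience [12], [13].

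Our setting differs from key agreement because the entire hypothesis must be recovered, and the source of the answers has no randomness besides the hypothesis. It differs from secure feedback coding [14] because the eavesdropper sees every action without noise. We nevertheless borrow from both areas. Theorem 1 uses the comparison with a pooled observer that underlies the conditional mutual information bound of [10], [11]. Our Gaussian test modifies the Schalkwijk–Kailath recursion [15] and implements it by Slepian–Wolf binning [16]. The selection step in Theorem 4 is a form of advantage distillation [10], and comparisons between Chernoff information and cross ratios appear in the key agreement criteria of [17]. To our knowledge, the Gaussian tradeoff, the comparison in Theorem 3, and the resulting threshold are new.

Section I fixes notation. Section II presents the model, the results, and an example. Section III contains the proofs, and Section IV discusses what remains open.

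## I. Notation

Logarithms are natural, $x^n\triangleq(x_1,\dots,x_n)$, and $h_b$ is the binary entropy function. For a prior $\mu$ and a family of distributions $q=\{q_i\}$, the mutual information between index and sample is
$$I(\mu,q)=\min_{\bar q}\sum_i\mu(i)D(q_i\|\bar q).\tag{1}$$
We write $p\otimes q$ for the family $\{p_i\otimes q_i\}$. The Bhattacharyya coefficient is $\mathrm{BC}(P,P')\triangleq\sum_z\sqrt{P(z)P'(z)}$. It is multiplicative over product distributions.

We use three standard results [18], [19].

- *Slepian–Wolf coding.* For $n$ i.i.d. copies of a finite-valued pair $(S,O)$, there is an encoding of $S^n$ at any rate above $H(S|O)$ from which, together with $O^n$, the sequence $S^n$ is recovered with exponentially small error probability.
- *Channel coding.* At any rate below the capacity of a finite memoryless channel, there are codes with exponentially small maximal error probability.
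- *Entropy power inequality.* For independent real random variables with densities and finite variances, the differential entropies satisfy $e^{2h(G+G')}\ge e^{2h(G)}+e^{2h(G')}$.

## II. Model and Results

As in [1], the hypothesis $\theta$ lies in a set $\Theta$ of size $M$ and has a prior $\pi$ with full support. At time $k$, the controller Alice chooses an action $U_k$. Her sensor Bob and the eavesdropper Eve observe
$$Y_k\sim p_\theta^{U_k}(\cdot|Y_{k-1}),\qquad Z_k\sim q_\theta^{U_k},$$
independently given $\theta$, $U_k$, and the past. The initial symbol $Y_0$ is fixed. All alphabets are finite, except in the Gaussian model below.

A test consists of a control policy, a stopping time $\tau$ with $0<\mathbb E\tau<\infty$, and a decision $\delta$. All three may be randomized, and they depend only on the previous actions and Bob's observations. The final views of Bob and Eve are
$$\mathsf B\triangleq(U^\tau,Y^\tau),\qquad \mathsf E\triangleq(U^\tau,Z^\tau).$$
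Let $P_{\rm Bob}\triangleq\mathbb P\{\delta\ne\theta\}$, and let $P_{\rm Eve}$ be the least error probability of a detector based on $\mathsf E$. The *leakage* is $I(\theta;\mathsf E)$. We write $\mathbb P_i$ for the law under $\theta=i$.

The quantities $P_{\rm Eve}$ and $I(\theta;\mathsf E)$ describe an Eve who knows the model and the test. The Eve of [1] does not know Bob's kernels and uses only her own likelihoods. Her belief and her information gain are
$$\rho_k(i)\triangleq\frac{\pi_i\prod_{\ell\le k}q_i^{U_\ell}(Z_\ell)}{\sum_j\pi_j\prod_{\ell\le k}q_j^{U_\ell}(Z_\ell)},\qquad J\triangleq\mathbb E\log\frac{\rho_\tau(\theta)}{\pi_\theta}.$$
The true posterior minimizes logarithmic loss, so $J\le I(\theta;\mathsf E)$.

Our constructions concern *noisy search*, also known as noisy twenty questions. Here two memoryless channels $W$ and $V$ share an input alphabet $\mathcal X$, and the prior is uniform. Every map $u:\Theta\to\mathcal X$ is an action, with $p_i^u=W_{u(i)}$ and $q_i^u=V_{u(i)}$. In *Gaussian search*, $\mathcal X=\mathbb R$ and
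$$Y_k=U_k(\theta)+N_k,\qquad Z_k=\sqrt K\,U_k(\theta)+N_k',$$
where $K>0$ and the noises are independent standard Gaussians.

*Remark 1:* In [1], every action separates every pair of hypotheses with finite, nonzero divergence for Bob. We do not impose this. Our lower bounds therefore cover the model of [1], while our constructions use the richer action set of noisy search.

### A. Bounds on Evasion

*Theorem 1:* Let $f:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. Suppose that, for all priors $\mu$, actions $u$, and symbols $y$,
$$I(\mu,q^u)\ge f\big(I(\mu,p^u(\cdot|y)\otimes q^u)\big).\tag{2}$$
Then every test satisfies
$$I(\theta;\mathsf E)\ge J\ge\mathbb E\tau\cdot f\!\left(\frac{I(\theta;\mathsf B)}{\mathbb E\tau}\right).\tag{3}$$
In particular, if $K>0$ and $I(\mu,q^u)\ge K\,I(\mu,p^u(\cdot|y))$ for all $\mu,u,y$, then
$$I(\theta;\mathsf E)\ge J\ge\frac K{1+K}\,I(\theta;\mathsf B).\tag{4}$$

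To interpret $J$, take a uniform prior and let Eve sort the hypotheses by her own likelihoods. The rank of the true one is at most $1/\rho_\tau(\theta)$. With identical memoryless kernels, $M\to\infty$, and $P_{\rm Bob}\to0$, (4) and Fano's inequality bound the geometric mean of that rank by $M^{1/2+o(1)}$.

*Remark 2:* Consider search over binary erasure channels that deliver a symbol to Bob with probability $a>0$ and to Eve with probability $b$. Then (2) holds with equality for $f(t)=bt/(a+b-ab)$. For $M=2^n$, let Alice query each bit until Bob receives it. The actions are independent of $\theta$, and Eve misses each bit with probability
$$\sum_{k\ge1}a(1-a)^{k-1}(1-b)^k=1-\frac b{a+b-ab}.$$
Hence (3) holds with equality.

Gaussian noise produces no erasures for Alice to exploit, yet the bound is again tight. Define $\lambda(R)$ as the infimum of $\limsup I(\theta;\mathsf E)/\log M$ over sequences of tests with
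$$M\to\infty,\qquad P_{\rm Bob}\to0,\qquad \liminf\frac{\log M}{\mathbb E\tau}\ge R.$$

*Theorem 2:* In Gaussian search without a power constraint, for all $K,R>0$,
$$\lambda(R)=\frac1{2R}\log\frac{1+Ke^{2R}}{1+K}.\tag{5}$$
Tests of fixed length attain this value. If instead every action must satisfy $\max_i|u(i)|\le a_{\max}$ for a fixed $a_{\max}>0$, then $\lim_{R\to0}\lambda(R)=K/(1+K)$. Both statements remain true when $J$ replaces $I(\theta;\mathsf E)$ in the definition of $\lambda$.

For $K\ge1$, a reliable test whose actions and length are chosen in advance leaks essentially all of $\theta$, because Eve can simulate Bob. By (5), adaptivity hides a constant fraction for every $K$. The last sentence of the theorem shows that, in this setting, concealing Bob's kernels from Eve does not lower her optimal information gain to first order.

For finite alphabets, a sufficiently good eavesdropper cannot be evaded at all.

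*Theorem 3:* Suppose that the alphabets are finite and that, for all $u$, $i\ne j$, and $y,\tilde y,y',\tilde y'$,
$$\mathrm{BC}(q_i^u,q_j^u)^2\,p_i^u(y|\tilde y)\,p_j^u(y'|\tilde y')\le p_j^u(y|\tilde y)\,p_i^u(y'|\tilde y').\tag{6}$$
Then, for every test, there is a randomized detector $\delta_{\rm Eve}(\mathsf E)$, depending on the model and the test, such that
$$\mathbb P_i\{\delta_{\rm Eve}\ne i\}\le\mathbb P_i\{\delta\ne i\}\quad\text{for every }i\in\Theta.\tag{7}$$
Moreover, $I(\theta;\mathsf E)\ge I(\theta;\mathsf B)$.

Although (6) involves only pairs of hypotheses, (7) loses no factor depending on $M$. The risk constraints of [1] are
$$\sum_{j\ne i}\pi_j\mathbb P_j\{\delta=i\}<\bar R\quad\text{for all }i.\tag{8}$$
Under (6), they force $P_{\rm Eve}<M\bar R$. The asymptotic exponent ratio against an informed Eve is then at least one, whatever the stopping rule.

In noisy search, (6) becomes
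$$\mathrm{BC}(V_x,V_{x'})^2\,W_x(y)W_{x'}(y')\le W_{x'}(y)W_x(y')\quad\text{for all }x,x',y,y'.\tag{9}$$

*Theorem 4:* Consider noisy search over finite channels for which (9) fails.

1. There is $c>0$ such that, for $M=2^n$ and all large $n$, some test of fixed length $O(n)$ has
$$P_{\rm Bob}\le M^{-c},\qquad P_{\rm Eve}\ge1-M^{-c},\qquad I(\theta;\mathsf E)\le(1-c)\log M.$$
2. For $M=2$, there are tests satisfying (8) with $\limsup_{\bar R\to0}\log P_{\rm Eve}/\log\bar R<1$.

Thus every pair of finite channels falls into one of two cases. Either Eve is at least as accurate as Bob for every test, or Bob can be almost always right while Eve is almost always wrong.

### B. Numerical Example

The wireless example in [1] uses on-off signals and hard decisions. Apply the same receiver in noisy search. Bob and Eve then see binary symmetric channels with crossover probabilities $p=Q(\sqrt s)$ and $q=Q(\sqrt{Ks})$, where $Q$ is the Gaussian tail function and $s>0$ is Bob's effective signal-to-noise ratio. Condition (9) reads
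$$2\sqrt{q(1-q)}\le\frac p{1-p},\qquad\text{that is,}\qquad q\le q^*\triangleq\frac12\left(1-\frac{\sqrt{1-2p}}{1-p}\right).$$
Let $K^*$ be the value of $K$ at which $q=q^*$. Evasion is possible exactly when $K<K^*$. The table gives rounded values.

| $p$ | $q^*$ | $K^*$ | $1/(1+K^*)$ |
|---|---|---|---|
| $0.25$ | $2.9\times10^{-2}$ | 9.0 dB | $0.11$ |
| $0.1$ | $3.1\times10^{-3}$ | 6.6 dB | $0.18$ |
| $0.01$ | $2.6\times10^{-5}$ | 4.8 dB | $0.25$ |

The last column is the limiting fraction of $\theta$ that Theorem 2 hides at the same $K^*$, using real inputs and unquantized outputs. At $p=0.1$, a 6.6 dB advantage for Eve defeats every hard-decision test, while a slow Gaussian test still hides about 18% of the bits.

## III. Proofs of Main Results

### A. Proof of Theorem 1 (Lower Bound)

Let $\mathcal F_k$ be the $\sigma$-field generated by the actions and both parties' observations up to time $\tau\wedge k$. Let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$, the event $\{\tau\ge k\}$, and, on that event, $U_k$. Let $\mu_k$ be the posterior of $\theta$ given $\mathcal G_k$. On $\{\tau\ge k\}$, put
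$$\iota_k\triangleq I\big(\mu_k,p^{U_k}(\cdot|Y_{k-1})\otimes q^{U_k}\big).$$
Given $\mathcal F_{k-1}$, the decision to continue and the next action are independent of $\theta$. The chain rule therefore gives $I(\theta;\mathcal F_n)=\sum_{k\le n}\mathbb E[1\{\tau\ge k\}\iota_k]$. Since $\Theta$ is finite and $\tau<\infty$ almost surely, letting $n\to\infty$ yields
$$\sum_{k\ge1}\mathbb E[1\{\tau\ge k\}\iota_k]=I(\theta;\mathsf B,\mathsf E)\ge I(\theta;\mathsf B).\tag{10}$$

Next, let $L_k\triangleq-\log\rho_{\tau\wedge k}(\theta)\ge0$ and $\bar q_k\triangleq\sum_j\rho_{k-1}(j)q_j^{U_k}$. Then
$$L_k=L_{k-1}+1\{\tau\ge k\}\log\frac{\bar q_k(Z_k)}{q_\theta^{U_k}(Z_k)}.$$
The ratio has conditional mean at most one, so each $L_k$ is integrable by induction. The distribution $\bar q_k$ is $\mathcal G_k$-measurable. By (1) and (2),
$$\mathbb E[L_{k-1}-L_k\,|\,\mathcal G_k]=1\{\tau\ge k\}\sum_i\mu_k(i)D(q_i^{U_k}\|\bar q_k)\ge1\{\tau\ge k\}f(\iota_k).$$
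Summing over $k$ and applying Fatou's lemma to $L_k$ gives
$$J=\mathbb EL_0-\mathbb E\lim_kL_k\ge\sum_{k\ge1}\mathbb E[1\{\tau\ge k\}f(\iota_k)].$$
The weights $\mathbb P\{\tau\ge k\}$ sum to $\mathbb E\tau$. Jensen's inequality, (10), and the monotonicity of $f$ now give (3).

For (4), conditional independence gives
$$I(\mu,p\otimes q)\le I(\mu,p)+I(\mu,q)\le(1+1/K)\,I(\mu,q).$$
Hence (2) holds with $f(t)=Kt/(1+K)$. ∎

### B. Proof of Theorem 2 (Gaussian Tradeoff)

Put $f_K(t)\triangleq\frac12\log\frac{1+Ke^{2t}}{1+K}$. This function is convex and increasing, with $f_K(0)=0$. Hence $f_K(t)/t$ is nondecreasing, and its limit at zero is $K/(1+K)$.

*1) Converse:* Fix a prior and an action, and let $X=u(\theta)$. The statistic $(Y+\sqrt KZ)/(1+K)$ is sufficient for $X$. It equals $X$ plus Gaussian noise of variance $1/(1+K)$. Adding independent Gaussian noise of variance $1/(K(1+K))$ produces the channel from $X$ to $Z/\sqrt K$. The entropy power inequality gives
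$$\frac{e^{2I(X;Z)}}K\ge\frac{e^{2I(X;Y,Z)}}{1+K}+\frac1{K(1+K)},$$
which is (2) with $f=f_K$.

For a sequence of tests as in the definition of $\lambda(R)$, Fano's inequality gives $I(\theta;\mathsf B)=(1-o(1))\log M$. Thus $t\triangleq I(\theta;\mathsf B)/\mathbb E\tau$ has $\liminf t\ge R$. By Theorem 1,
$$\liminf\frac J{\log M}\ge\liminf\frac{f_K(t)}t\ge\frac{f_K(R)}R.$$
This bound also holds under an amplitude constraint.

*2) Reduction to private feedback:* We first design a scheme whose inputs depend on Bob's past observations without those observations being shown to Eve. The next lemma, proved in Appendix A, converts such a scheme into a test with public actions.

*Lemma 1:* Let $S$ be uniform on a finite set $\mathcal S$ and independent of the noises. Let $\langle\cdot\rangle$ be a quantizer with finitely many values. For $k=1,\dots,T$, let
$$X_k=g_k(S,\hat Y^{k-1}),\qquad\hat Y_k=\langle X_k+N_k\rangle,\qquad Z_k=\sqrt KX_k+N'_k,$$
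where the $g_k$ are deterministic. Put $H_0\triangleq H(S|\hat Y^T)$. For every $\epsilon>0$ and all large $n$, Gaussian search with $\Theta=\mathcal S^n$ has a fixed-length test with
$$\tau\le n(T+5H_0+\epsilon),\qquad P_{\rm Bob}\le\epsilon,\qquad I(\theta;\mathsf E)\le n\big(I(X^T;Z^T)+H_0+\epsilon\big).$$
Its actions take values in a finite set that depends on neither $n$ nor $\epsilon$.

*3) The feedback scheme:* Set
$$\alpha\triangleq e^R,\qquad v\triangleq\frac{\alpha^2-1}{1+K},\qquad\text{so that}\qquad\tfrac12\log(1+Kv)=f_K(R).$$
For large $T$, let $\mathcal S$ consist of $\lceil\alpha^T/T\rceil$ equally spaced points of $[-\sqrt v,\sqrt v]$, including the endpoints. Use the recursion
$$X_1=S,\qquad X_{k+1}=\alpha X_k-\frac v\alpha\hat Y_k.\tag{11}$$
This is the Schalkwijk–Kailath recursion with its feedback gain divided by $1+K$. The reduced gain is the one that a Kalman predictor with access to both outputs would apply to $Y_k$.

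Let the quantizer round toward zero onto $\ell^{-1}\mathbb Z\cap[-\ell,\ell]$. Fix $T$ and let the integer $\ell$ grow. Then $X_k$ converges pointwise to $\bar X_k$, where
$$\bar X_1=S,\qquad\bar X_{k+1}=\frac{1+Kv}\alpha\bar X_k-\frac v\alpha N_k.\tag{12}$$
Here we used $\alpha^2-v=1+Kv$. Since $|\langle y\rangle|\le|y|$, all the variables are dominated by a fixed multiple of $|S|+\sum_{k\le T}|N_k|$. The convergence therefore holds in $L^2$, and so does $\hat Y_T-X_T\to N_T$.

*4) Eve's information:* Let $\Sigma$ be the second-moment matrix of $X^T$. The Gaussian maximum entropy bound gives
$$I(X^T;Z^T)\le\tfrac12\log\det(\mathrm{Id}+K\Sigma).$$
As $\ell\to\infty$, $\Sigma$ converges to the covariance matrix of (12). Since $\mathbb ES^2\le v$, replacing $S$ by an $\mathcal N(0,v)$ variable can only increase this limit in the positive semidefinite order.

For the resulting Gaussian process, let $\bar Z_k=\sqrt K\bar X_k+N'_k$ and $v_k\triangleq\operatorname{Var}(\bar X_k|\bar Z^{k-1})$. The determinant equals $\prod_k\operatorname{Var}(\bar Z_k|\bar Z^{k-1})=\prod_k(1+Kv_k)$. Gaussian conditioning gives
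$$v_1=v,\qquad v_{k+1}=\frac{(1+Kv)^2}{\alpha^2}\,\frac{v_k}{1+Kv_k}+\frac{v^2}{\alpha^2}.$$
If $v_k=v$, then $v_{k+1}=v(1+Kv+v)/\alpha^2=v$. Hence every $v_k$ equals $v$. For each $T$, we can therefore fix $\ell$ so large that
$$I(X^T;Z^T)\le Tf_K(R)+1,\qquad\mathbb E(\hat Y_T-X_T)^2\le2.\tag{13}$$

*5) Bob's uncertainty:* By (11), $X_T-\alpha^{T-1}S$ is a function of $\hat Y^{T-1}$. Bob can thus compute $\alpha^{T-1}S+(\hat Y_T-X_T)$. The possible values of $\alpha^{T-1}S$ are at least $2\sqrt v\,T/\alpha$ apart. By (13) and Markov's inequality, nearest-point decoding fails with probability at most $2\alpha^2/(vT^2)$. Fano's inequality gives $H_0=O(1)$ as $T\to\infty$.

We also have $\log|\mathcal S|=TR-O(\log T)$. Apply Lemma 1 with $\epsilon=1/T$ and sufficiently large $n$, and let $T\to\infty$. Then
$$P_{\rm Bob}\to0,\qquad\liminf\frac{\log M}\tau\ge R,\qquad\limsup\frac{I(\theta;\mathsf E)}{\log M}\le\frac{f_K(R)}R.$$
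This proves (5).

*6) Bounded amplitude:* Fix a small $R$ and then a large $T$. Letting $n\to\infty$ and $\epsilon\to0$ in Lemma 1 gives reliable tests of positive rate. Their leaked fraction is as close to $K/(1+K)$ as desired, and their inputs lie in one finite set.

Choose an integer $d$ such that dividing this set by $d$ places it in $[-a_{\max},a_{\max}]$. Replace each action $u$ by $d^2$ repetitions of $u/d$. For each party, the sum of the outputs divided by $d$ has the original law. The deviations from the sample means are independent of $\theta$ and of these sums, and the test ignores them. The error probability and the leakage are unchanged, and the rate remains positive.

Finally, the converse was proved for $J$, and $J\le I(\theta;\mathsf E)$. Both statements therefore hold for either measure. ∎

### C. Proof of Theorem 3 (Impossibility of Evasion)

The following lemma, proved in Appendix B, turns pairwise inequalities into a single detector.

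*Lemma 2:* Let $\{\nu_i\}_{i\in\mathcal I}$ be finitely many distributions on a finite set, and put $G_{ij}\triangleq\mathrm{BC}(\nu_i,\nu_j)$. Let $A$ be a nonnegative matrix with row sums at most one such that
$$G_{ij}^2A_{ii}A_{jj}\le A_{ij}A_{ji}\quad\text{for all }i,j\in\mathcal I.\tag{14}$$
Then there is a kernel $\kappa(i|z)$ such that, whenever $A_{ii}>0$,
$$\mathbb E_{\nu_i}\kappa(i|Z)\ge A_{ii},\qquad\mathbb E_{\nu_i}\log\kappa(i|Z)\ge\log A_{ii}.$$

Fix a complete action sequence $\mathbf u=u^n$ of positive probability. Let $\mathcal I\triangleq\{i:\mathbb P_i\{U^\tau=\mathbf u\}>0\}$. For $\mathbf y=y^n$,
$$P_i(\mathbf y)\triangleq\mathbb P_i\{U^\tau=\mathbf u,Y^\tau=\mathbf y\}=\varphi(\mathbf u,\mathbf y)\prod_{k=1}^np_i^{u_k}(y_k|y_{k-1}).$$
The factor $\varphi$ collects the control and stopping probabilities and does not depend on $i$.

The test never uses Eve's observations. Given $\theta=i$ and $U^\tau=\mathbf u$, they therefore have the law $\nu_i=\bigotimes_kq_i^{u_k}$. Multiplying (6) over $k$, and then by $\varphi(\mathbf u,\mathbf y)\varphi(\mathbf u,\mathbf y')$, gives
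$$G_{ij}^2\,P_i(\mathbf y)P_j(\mathbf y')\le P_j(\mathbf y)P_i(\mathbf y')\quad\text{for all }\mathbf y,\mathbf y'.\tag{15}$$
This also holds for $i=j$. We apply Lemma 2 twice.

*1) Error probabilities:* Let $A_{ij}\triangleq\mathbb P_i\{\delta=j\,|\,U^\tau=\mathbf u\}$ for $i,j\in\mathcal I$. Multiply (15) by the probability that Bob decides $i$ on $(\mathbf u,\mathbf y)$ and by the probability that he decides $j$ on $(\mathbf u,\mathbf y')$. Sum over $\mathbf y,\mathbf y'$ and divide by $\mathbb P_i\{U^\tau=\mathbf u\}\mathbb P_j\{U^\tau=\mathbf u\}$. The result is (14).

If Eve draws her decision from the kernel $\kappa$ of Lemma 2, then
$$\mathbb P_i\{\delta_{\rm Eve}=i\,|\,U^\tau=\mathbf u\}\ge\mathbb P_i\{\delta=i\,|\,U^\tau=\mathbf u\}\quad\text{for all }i\in\mathcal I.$$
Averaging over $\mathbf u$ proves (7).

*2) Information:* For each $i\in\mathcal I$, choose $\mathbf y_i$ to maximize $\mathbb P\{\theta=i\,|\,\mathbf u,\mathbf y\}$ among sequences of positive probability. Now let $A_{ij}\triangleq\mathbb P\{\theta=j\,|\,\mathbf u,\mathbf y_i\}$, so that $A_{ii}>0$. Bayes' rule and (15) at $(\mathbf y_i,\mathbf y_j)$ give (14). For the corresponding kernel $\kappa$,
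$$\begin{aligned}H(\theta|Z^\tau,U^\tau=\mathbf u)&\le\mathbb E[-\log\kappa(\theta|Z^\tau)\,|\,U^\tau=\mathbf u]\\&\le\mathbb E[-\log A_{\theta\theta}\,|\,U^\tau=\mathbf u]\\&\le H(\theta|Y^\tau,U^\tau=\mathbf u).\end{aligned}$$
The last step uses the maximality of $\mathbf y_i$. Averaging over $\mathbf u$ gives $H(\theta|\mathsf E)\le H(\theta|\mathsf B)$. ∎

### D. Proof of Theorem 4 (Sharpness of the Threshold)

Choose $x,x',y,y'$ violating (9), and put
$$a\triangleq W_x(y)W_{x'}(y'),\qquad b\triangleq W_{x'}(y)W_x(y'),\qquad\beta\triangleq\mathrm{BC}(V_x,V_{x'})^2.$$
Then $a>0$ and $r\triangleq b/a<\beta\le1$. In particular $y\ne y'$ and $W_x\ne W_{x'}$, so $W$ has positive capacity.

*1) One bit:* Let $S$ be a uniform bit. Apply the input pair $(x,x')$ $m$ times if $S=0$, and the pair $(x',x)$ $m$ times if $S=1$. Call the bit *selected* if Bob sees $m$ repetitions of $(y,y')$ or $m$ repetitions of $(y',y)$.

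Selection has probability $\sigma\triangleq a^m+b^m$ under either value of $S$. It is thus independent of $(S,Z^{2m})$. On either selecting pattern, Bob's posterior error probability is $r^m/(1+r^m)$.

Let $\nu_0,\nu_1$ be the two laws of $Z^{2m}$, and let $\Lambda=\log(\nu_0/\nu_1)$ on their common support. Eve's least error probability is
$$e_m=\frac12\sum\min(\nu_0,\nu_1)=\frac12\beta^m\,\tilde{\mathbb E}e^{-|\Lambda|/2},$$
where $\tilde{\mathbb E}$ refers to the law $\sqrt{\nu_0\nu_1}/\beta^m$. Under this law the $2m$ symbols are i.i.d., and $\Lambda$ is a sum of $m$ i.i.d. bounded symmetric variables. Hence $\tilde{\mathbb E}|\Lambda|=O(\sqrt m)$, and Jensen's inequality gives
$$e_m\ge\beta^me^{-O(\sqrt m)}.\tag{16}$$

*2) Proof of part 1:* Let $D=*$ if the bit is selected, and $D=S$ otherwise. Put $O_{\rm B}\triangleq(Y^{2m},D)$ and $O_{\rm E}\triangleq(Z^{2m},D)$. A conditional entropy is at least minus the logarithm of the best success probability, so $H(S|Z^{2m})\ge e_m$. Therefore
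$$H(S|O_{\rm B})=\sigma\,h_b\!\left(\frac{r^m}{1+r^m}\right),\qquad H(S|O_{\rm E})\ge\sigma e_m.$$
The binary entropy is $O(mr^m)$, and $r<\beta$. By (16), we can fix $m$ such that
$$\Delta\triangleq H(S|O_{\rm E})-H(S|O_{\rm B})>0.$$

For $\theta=S^n$, the test has three phases.

1. Run the one-bit experiment on each bit.
2. Once the selected positions are known, $D^n$ is a known function of $\theta$. Query the symbols of a channel codeword for $D^n$.
3. Query the symbols of a channel codeword for a Slepian–Wolf index $F$ of $\theta$, of rate $H(S|O_{\rm B})+\Delta/3$.

Each phase has fixed length $O(n)$. Bob recovers $D^n$, then $F$, and then $\theta$, with exponentially small error probability.

Eve's view can be simulated from $(O_{\rm E}^n,F)$, because $D^n$ determines the selected positions and hence all the actions. For each value of $O_{\rm E}^n$, an optimal deterministic detector based on this pair has at most $e^{n(H(S|O_{\rm B})+\Delta/3)}$ possible outputs. Splitting according to the posterior probability of the true hypothesis gives
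$$1-P_{\rm Eve}\le\mathbb P\left\{P(S^n|O_{\rm E}^n)>e^{-n(H(S|O_{\rm E})-\Delta/3)}\right\}+e^{-n\Delta/3}.$$
The first term is exponentially small by Hoeffding's inequality. Finally, $H(\theta|\mathsf E)\ge-\log(1-P_{\rm Eve})$, which gives the leakage bound.

*3) Proof of part 2:* Fix $r'\in(r,\beta)$, and let $m$ be the least positive integer with $2(ar')^m<\bar R$. Run the one-bit experiment on $\theta$. If the bit is selected, stop and decide by maximum likelihood. Otherwise, decide from a fresh repetition code with error probability at most $(ar')^m$.

Under each hypothesis Bob errs with probability at most $b^m+(ar')^m<\bar R$, so (8) holds. The selection event alone gives
$$P_{\rm Eve}\ge\sigma e_m\ge(a\beta)^me^{-O(\sqrt m)}.$$
Since $ar'<a\beta\le1$,
$$\limsup_{\bar R\to0}\frac{\log P_{\rm Eve}}{\log\bar R}\le\frac{\log(a\beta)}{\log(ar')}<1.$$
∎

## IV. Conclusion

Against an eavesdropper with the same memoryless kernels, control of the actions can hide at most half of the information that the decision maker acquires. Erasure search attains this limit, and Gaussian search approaches it at low rates. For search over finite channels, inequality (9) decides whether an informed eavesdropper can be evaded at all.

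Two quantities remain undetermined. One is the least leaked fraction for general finite channels that violate (9), which Theorems 1 and 4 bound but do not identify. The other is the Gaussian tradeoff at a prescribed positive rate under a power constraint.

## Appendix A
## Proof of Lemma 1

*Proof:* Fix $\eta>0$. Consider an *ideal experiment* consisting of $n$ independent copies of $(S,X^T,\hat Y^T,Z^T)$. Boldface denotes vectors across the copies. Slepian–Wolf coding provides the following indices, all with vanishing decoding error.

- For $1\le k\le T$, there is an index $F_k$ of $\hat{\mathbf Y}_k$ of rate $H(\hat Y_k|S,\hat Y^{k-1})+\eta$. A decoder $\psi_k$ recovers $\hat{\mathbf Y}_k$ from $(F_k,\mathbf S,\hat{\mathbf Y}^{k-1})$.
- There is an index $F_0$ of $\mathbf S$ of rate $H_0+\eta$. The vector $\mathbf S$ is recovered from $(F_0,\hat{\mathbf Y}^T)$.

*The test.* There are $T$ rounds of $n$ actions. After round $k$, Bob quantizes his $n$ outputs and computes $F_k$. For every candidate hypothesis $\mathbf s\in\mathcal S^n$, Alice recursively computes
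$$\tilde{\mathbf y}_k(\mathbf s)\triangleq\psi_k\big(F_k,\mathbf s,\tilde{\mathbf y}^{k-1}(\mathbf s)\big).$$
The $j$th action of round $k$ is the map
$$\mathbf s\mapsto g_k\big(s_j,\tilde y_{1,j}(\mathbf s),\dots,\tilde y_{k-1,j}(\mathbf s)\big).$$
This map is determined by $F_1,\dots,F_{k-1}$, so it is a legitimate action. Alice does not need to know $\theta$.

After round $T$, Alice queries the symbols of a $\pm1$ codeword for $F_0$, which is a fixed function of $\theta$. Sign detection gives a binary symmetric channel of capacity $\log2-h_b(Q(1))>1/5$. Thus $\lceil5n(H_0+\eta)\rceil$ further actions suffice. All inputs lie in $\{\pm1\}$ or in the finite ranges of the $g_k$.

*Reliability.* Drive the test and the ideal experiment with the same $\mathbf S=\theta$ and the same noises. On the event that all ideal decoders succeed, induction on $k$ shows that their inputs and outputs agree in every round. This event has probability $1-o(1)$. Hence $P_{\rm Bob}\to0$.

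*Leakage.* Let $\Omega$ denote $(F_1,\dots,F_T,\mathbf Z^T)$ in the test, and let $\Omega'$ denote the same tuple in the ideal experiment. Eve's entire view, including the actions, can be simulated from $(\Omega,F_0)$. Therefore
$$I(\theta;\mathsf E)\le I(\mathbf S;\Omega)+n(H_0+\eta).\tag{17}$$
Conditioning on the indicator of $\{\Omega\ne\Omega'\}$ gives
$$H(\mathbf S|\Omega')\le H(\mathbf S|\Omega)+\log2+\mathbb P\{\Omega\ne\Omega'\}\,n\log|\mathcal S|.$$
Thus $I(\mathbf S;\Omega)\le I(\mathbf S;\Omega')+o(n)$.

We now work in the ideal experiment and write $F^T=(F_1,\dots,F_T)$. The choice of rates and the chain rule give
$$H(F^T)\le nH(\hat Y^T|S)+nT\eta.$$
The tuple $F^T$ is a function of $\hat{\mathbf Y}^T$, and $\hat{\mathbf Y}^T$ can be decoded from $(\mathbf S,F^T)$ with vanishing error. Fano's inequality gives
$$H(F^T|\mathbf S)\ge nH(\hat Y^T|S)-o(n).$$
Hence $I(\mathbf S;F^T)\le nT\eta+o(n)$.

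Eve's noise is independent of $(\mathbf S,F^T,\mathbf X^T)$, so
$$I(\mathbf S;\mathbf Z^T|F^T)\le I(\mathbf S,F^T;\mathbf Z^T)\le I(\mathbf X^T;\mathbf Z^T)=nI(X^T;Z^T).$$
Substituting into (17),
$$I(\theta;\mathsf E)\le n\big(I(X^T;Z^T)+H_0+(T+1)\eta\big)+o(n).$$
Taking $\eta<\epsilon/(T+6)$ completes the proof. ∎

## Appendix B
## Proof of Lemma 2

*Proof:* We combine the geometric symmetrization of a nonnegative matrix [20] with a stochastic decoder analyzed by Jensen's inequality, in the manner of [21].

Discard the indices with $A_{ii}=0$. If none remain, there is nothing to prove. Define the symmetric nonnegative matrix
$$C_{ij}\triangleq\sqrt{A_{ii}A_{jj}}\,G_{ij}.$$
By (14), $C_{ij}\le\sqrt{A_{ij}A_{ji}}$. For every nonnegative vector $\xi$,
$$\sum_{i,j}\xi_i\xi_jC_{ij}\le\frac12\sum_{i,j}\big(\xi_i^2A_{ij}+\xi_j^2A_{ji}\big)\le\sum_i\xi_i^2.$$
Being symmetric, $C$ is a direct sum of irreducible blocks. By the Perron–Frobenius theorem, each block has a strictly positive eigenvector. The last inequality shows that its eigenvalue is at most one. Concatenating these eigenvectors gives $\xi>0$ with $C\xi\le\xi$ coordinatewise.

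Put $w_i\triangleq\sqrt{A_{ii}}\,\xi_i$. Then
$$A_{ii}\sum_jG_{ij}w_j=\sqrt{A_{ii}}\,(C\xi)_i\le w_i.$$
Define
$$\kappa(i|z)\triangleq\frac{w_i\sqrt{\nu_i(z)}}{\sum_jw_j\sqrt{\nu_j(z)}},$$
with an arbitrary choice where the denominator vanishes. Summing over the support of $\nu_i$ gives
$$\mathbb E_{\nu_i}\frac1{\kappa(i|Z)}=\frac1{w_i}\sum_jG_{ij}w_j\le\frac1{A_{ii}}.$$
Jensen's inequality, applied to the convex decreasing functions $1/t$ and $-\log t$, gives the two claims. ∎
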